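# On the conditional hardness of computing ε-nets deterministically in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random sample of $O(dr\log r)$ points of a finite set $X\subset R^d$ is likely to be a $(1/r)$-net for halfspaces, but the known deterministic constructions take time exponential in $d$. Assume that, for some $k$ and some $\delta>0$, random $k$-CNF formulas with $v$ variables and $v^{1+\delta}$ clauses cannot be refuted by nondeterministic circuits of polynomial size. We prove that for every $C$ there is then a constant $r$ such that no deterministic or Las Vegas algorithm finds $(1/r)$-nets of size $d^C$ in a polynomial number of bit operations. The same holds for arbitrary summaries of $d^C$ bits that distinguish empty halfspaces from heavy ones. Corresponding bounds follow for low-discrepancy colorings, clustering coresets, hypergraph cut sparsifiers and $\ell_1$ row sampling. A quantitative form of the assumption excludes running time $2^{d^{1-\gamma}}|X|^{O(1)}$, with $r$ depending on $C$ and on $\gamma>0$.

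**Keywords:** Computational geometry, derandomization, ε-net, coreset, random formula, range avoidance

## 1 Introduction

We study the *ε-net problem for halfspaces*: given a set $X$ of $n$ points in $R^d$ and a number $r\ge 2$, find a small subset of $X$ that meets every halfspace containing more than $n/r$ points of $X$. Such a subset is a *$(1/r)$-net*. A random sample of size $O(dr\log r)$ is likely to be one [HW87], [BEHW89]. We ask whether a deterministic algorithm can find a net of size polynomial in $d$ and $r$, in time polynomial in $n$, $d$ and $r$.

Chazelle and Matoušek [CM92] traced the dependence on the dimension in the deterministic construction of nets. For fixed $r$ their algorithm takes $d^{O(d)}n$ time. They used it to derandomize Clarkson's algorithm for linear programming, and they identified the computation of the sample as the main expense. The bounds were improved in [BCM99] and [Cha18], but remained exponential. Linear programming itself has recently been solved in deterministic strongly polynomial time by quite different methods (the result is due to OpenAI; see [LTF26] for an account and an improvement). The question about the general derandomization tool remains.

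It is known to be hard to *verify* that a given subset is a net [GKWW12], and to find a halfspace of maximum discrepancy [MOP26]. This says little about construction, since an algorithm is free to choose a net that it can recognize. An ordinary NP-hardness proof cannot be expected, because random sampling would answer the queries of the reduction. Nor do standard pseudorandom generators give an algorithm. They produce a list of samples most of which are nets, but the list is longer than the input.

We give a negative answer under the following assumption: for some $k$ and some $\delta>0$, no nondeterministic circuits of polynomial size certify the unsatisfiability of half of the $k$-CNF formulas with $v$ variables and $v^{1+\delta}$ clauses. The best certificates we know of need about $v^{1.4}$ clauses for $k=3$ [FKO06], and the exponent grows roughly like $k/2$ [GKM22]. Some assumption is unavoidable, since P = NP would give a polynomial algorithm for nets.

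Under this assumption we show that *for every $C$ there is a constant $r$ such that no deterministic or Las Vegas algorithm finds $(1/r)$-nets of size $O(d^C)$ in a polynomial number of bit operations*. Even size $O(d^Cn^{1-1/C})$ cannot be achieved, and it suffices to consider points of $\{0,1\}^d$. Under a quantitative version of the assumption, and with $r$ depending also on $\gamma>0$, time $2^{d^{1-\gamma}}n^{O(1)}$ is not enough. This nearly matches the bound $2^{O(d\log d)}n$ of [CM92].

The output need not be a subset. The lower bound applies to any short string from which one can tell empty halfspaces from heavy ones, however long the decoding takes. Under the same assumption it also rules out deterministic polynomial-time counterparts, at sufficiently small constant error, of several other sampling constructions.

The closest earlier results concern *range avoidance*, the problem of finding a string outside the range of a given circuit. Ilango, Li and Williams [ILW23] and Chen and Li [CL24] proved conditional lower bounds for it by cryptographic methods. Ren, Wang and Zhong [RWZ26] and Ilango [Ila25] obtained lower bounds from assumptions of Rudich's type [Rud97], by turning an algorithm that finds one such string into certificates for many strings. Our Lemma 3.3 uses this idea; as we recall, a version based on shattering appears in [LZ26]. We also borrow the use of collisions as certificates from Fortnow and Santhanam [FS11], and the mixing of blocks of clauses with fresh random blocks from Daniely and Shalev-Shwartz [DS16].

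The main difficulty is that a net of size $d^C$ can be far larger than the formula to be refuted. We overcome it by composing many formulas along a tree. Such trees go back to [GGM86], and Korten [Kor21] used them for range avoidance with an NP oracle. Here no oracle is available. Instead, we give each node its own formula and fix these formulas one at a time.

Section 2 defines summaries and extracts certificates from them. Section 3 converts these certificates into refutations of random formulas, and Section 4 gives applications. Constants hidden by $O(\,)$ may depend on the fixed parameters, such as $k$, $C$ and $r$, but never on $v$, $d$ or $n$.

## 2 Summarizing a point set

For a nonempty $Z\subseteq[d]=\{1,\ldots,d\}$, let

$$F_Z=\{p\in\{0,1\}^d;\ p_i=0 \text{ for all } i\in Z\}.$$

We call these sets *faces*. The face $F_Z$ is cut out of $\{0,1\}^d$ by the halfspace $\sum_{i\in Z}p_i\le 1/2$, so a net for halfspaces is also a net for faces. A set $X\subseteq\{0,1\}^d$ is *$K$-sparse* if each of its points has at least one and at most $K$ nonzero coordinates.

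A *nondeterministic circuit* is a Boolean circuit with additional inputs, called guesses. It accepts an input if some setting of the guesses makes it output 1.

**Definition 2.1** *Fix $d$, $n$, $K$ and $r$. A* $(1/r)$-summary scheme of length $s$ *is a nondeterministic circuit whose inputs are pairs $(X,\sigma)$, where $X$ is a $K$-sparse set of $n$ points in $\{0,1\}^d$, given as a list. Either every summary $\sigma$ is a string of at most $s$ bits, or every summary is a subset of $X$ with at most $s$ points. We require that*

*(i) for every $X$, some pair $(X,\sigma)$ is accepted;*

*(ii) if $(X,\sigma)$ and $(X',\sigma)$ are both accepted, then every face containing more than $n/r$ points of $X'$ contains a point of $X$.*

If $\sigma$ is always a $(1/r)$-net, then (ii) holds, because the face meets $\sigma$ and $\sigma\subseteq X$.

We call an algorithm *error-free* if it is deterministic, or if it is randomized and its output is always correct. In the second case we measure expected time. Time always means the number of bit operations. An error-free algorithm *computes summaries* if the pairs formed by its inputs and their possible outputs satisfy (ii). Such an algorithm gives a summary scheme of size polynomial in its running time and input length: guess the coin tosses, if any, and simulate it.

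We will twice use the following case of Hoeffding's inequality:

$$\sum_{i\le m/4}\binom mi\le e^{-m/8}\,2^m. \tag{1}$$

Consider Boolean variables $x_1,\ldots,x_v$. A *literal* is a condition $x_i=b$, where $b\in\{0,1\}$. A *term* is a conjunction of literals, possibly a contradictory one. An *$(m,w,h)$-system* $D$ consists of formulas $D_{j,b}$, for $j\in[m]$ and $b\in\{0,1\}$. Each is a disjunction of exactly $w$ terms, with repetitions allowed, and each term has at most $h$ literals. We say that $x\in\{0,1\}^v$ *spells* $y\in\{0,1\}^m$ in $D$ if

- $D_{j,1-y_j}(x)$ is false for every $j$, and
- $D_{j,y_j}(x)$ is true for at least $7m/8$ indices $j$.

Thus the system never reports a wrong bit of $y$, although it may fail to report a few bits.

**Lemma 2.2** *For all positive integers $w,h,C$ there is a constant $A$ with the following property. Let $v$ be sufficiently large, let $s\ge1$, and let $As\le m\le v^C$. Suppose that there is a summary scheme of length $s$ and circuit size $T$ for the parameters*

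$$d=3v,\qquad n=wm,\qquad K=h+C+1,\qquad r=9w.$$

*Then there is a nondeterministic circuit $V$ of size $2T+v^{O(1)}$ such that, for every $(m,w,h)$-system $D$, the circuit accepts $(D,y)$ for at least one $y$, and for no $y$ that is spelled in $D$.*

**Proof:** With each of the $2wm$ occurrences of a term in $D$ we associate a point of $\{0,1\}^{3v}$. Its first $2v$ coordinates are indexed by the literals and indicate which of them occur in the term. Its last $v$ coordinates hold a tag with exactly $C+1$ ones. Since $\binom{v}{C+1}\ge 2wm$ for large $v$, we can give all occurrences different tags.

For $y\in\{0,1\}^m$, let $X_y$ consist of the points associated with the terms of $D_{j,1-y_j}$, $j\in[m]$. This is a $K$-sparse set of $n$ points. On input $(D,y)$, the circuit $V$ guesses a summary $\sigma$ and a string $y'$. It accepts if $y'$ differs from $y$ in more than $m/4$ places and the scheme accepts both $(X_y,\sigma)$ and $(X_{y'},\sigma)$.

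All the sets $X_y$ lie in one set of $2wm$ points. Hence, for either kind of summary, at most $(2ewm/s)^s$ different summaries occur. Choose $A\ge1$ so that $2ewa\le 2^{a/8}$ for all $a\ge A$. Taking $a=m/s$, we see that at most $2^{m/8}$ summaries occur. By (i), one of them is accepted with $X_y$ for at least $2^{7m/8}$ strings $y$. By (1), these strings do not fit in a Hamming ball of radius $m/4$. So two of them differ in more than $m/4$ places, and $V$ accepts some $y$.

Now suppose that $V$ accepts $y$ with the guess $y'$, and that $x$ spells $y$. Let $Z$ be the set of literals that are false at $x$. The point of a term lies in $F_Z$ exactly when the term is true at $x$. Therefore $F_Z\cap X_y=\emptyset$.

On the other hand, $X_{y'}$ includes the points of $D_{j,y_j}$ whenever $y'_j\ne y_j$. For more than $m/4-m/8$ of these indices, $D_{j,y_j}(x)$ is true. Thus $|F_Z\cap X_{y'}|>m/8>n/r$, contradicting (ii). □

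The proof needs the scheme to be correct on every input. If it made errors, however rarely, the guesses could select one of them.

## 3 Refuting random formulas

A *clause* is a disjunction of $k\ge3$ literals on distinct variables from $x_1,\ldots,x_v$. A *random formula* is a sequence of independent, uniformly chosen clauses. A *refuter* for a given number of clauses is a nondeterministic circuit that accepts no satisfiable formula and accepts a random formula with probability at least $1/2$. A refuter also serves for any larger number of clauses, by ignoring the extra ones.

We use three assumptions, each for a separate conclusion. In all of them, "there are no refuters" means that no family of the stated size works for all sufficiently large $v$.

> **Hardness assumption 1.** For some $k$ and some $\delta>0$, there are no refuters of polynomial size for $\lceil v^{1+\delta}\rceil$ clauses.
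>
> **Hardness assumption 2.** For every $\gamma\in(0,1)$ there are $k$ and $\delta>0$ such that there are no refuters of size $2^{v^{1-\gamma}}$ for $\lceil v^{1+\delta}\rceil$ clauses.
>
> **Hardness assumption 3.** For some $k$ and every positive integer $a$, there are no refuters of polynomial size for $av$ clauses.

The second implies the first, and the first implies the third. The third is a nondeterministic form of Feige's hypothesis [Fei02]; see [PS19]. The known lower bounds for resolution [CS88], [BW01] and for sums of squares [KMOW17] support all three. No assumption is used before Theorem 3.5.

We begin by choosing parameters. Fix positive integers $k\ge3$, $t$ and $C$. Choose an integer $L$ so large that, with

$$c=256k^2L^2,\qquad \eta=\frac1{8c^t},$$

we have

$$(1-2^{-k})^L\le\frac{\eta}{16e}. \tag{2}$$

This is possible because the left side decreases exponentially in $L$, and the right side only polynomially. Put $w_0=1$, $w_{i+1}=Lw_i^k$, $w=w_t$ and $h=k^t$. Let $A$ be the constant of Lemma 2.2 for $w,h,C+1$, increased if necessary so that $A\ge(2/\eta)^t$.

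Let $v$ be large and let $v\le s\le v^C$. We set

$$\Delta=\lceil (As/v)^{1/t}\rceil,\qquad N=\Delta v,\qquad m=\Delta^t v.$$

Then $\Delta\ge2/\eta$ and $As\le m\le 2^tAs\le v^{C+1}$. We suppose that there is a summary scheme of length $s$ and size $T$ for

$$d=3v,\qquad n=wm,\qquad K=h+C+2,\qquad r=9w, \tag{3}$$

and we let $V$ be the circuit provided by Lemma 2.2.

A *block* is a conjunction of $L$ clauses. A *table* is a sequence of $N$ pairs of blocks $(B_j^0,B_j^1)$, $j\in[N]$, in which each variable occurs in at most $c\Delta$ pairs. An assignment $x\in\{0,1\}^v$ *explains* $z\in\{0,1\}^N$ with respect to this table if

- $x$ satisfies $B_j^{z_j}$ for every $j$, and
- $x$ satisfies both $B_j^0$ and $B_j^1$ for at most $\eta N$ indices $j$.

In this situation, if $x$ falsifies $B_j^{1-b}$ then $z_j=b$. So most of the $\Delta v$ bits of $z$ can be read off from the $v$ bits of $x$.

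We iterate this expansion $t$ times. Take the complete $\Delta$-ary tree of height $t$, and give each node $v$ *positions*. Attach a table to each inner node. The variables of this table are identified with the positions of the node, and its $N$ pairs with the positions of the node's children.

A *labeling* assigns a bit to every position. It is *consistent* at an inner node if the bits of that node explain the bits of its children. The $m$ bits in the leaves form the *leaf string*.

**Lemma 3.1** *From the tables one can compute, in time $v^{O(1)}$, an $(m,w,h)$-system $D$ with the following property. If a labeling is consistent at all inner nodes, then its root bits spell its leaf string in $D$.*

**Proof:** For each position $q$ at depth $i$ and each bit $b$, we define a disjunction $D_{q,b}$ of $w_i$ terms in the root variables, each with at most $k^i$ literals. For a position of the root, $D_{q,b}$ is the literal $x_q=b$.

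Let $q$ be at depth $i+1$, and let $(B^0,B^1)$ be its pair in the table of the parent. The negation of $B^{1-b}$ is a disjunction of $L$ terms. Each of these consists of $k$ literals of the form "position $q'$ has value $b'$", with $q'$ a position of the parent. Replace each such literal by $D_{q',b'}$ and apply the distributive law. The result is $D_{q,b}$. It has $Lw_i^k=w_{i+1}$ terms, each with at most $k^{i+1}$ literals. The system $D$ consists of the formulas of the leaf positions.

Consider a labeling that is consistent everywhere, with root bits $x$. We claim that if $D_{q,b}(x)$ is true, then $q$ has value $b$. This is clear at the root. Elsewhere, the induction hypothesis shows that the bits of the parent falsify a clause of $B^{1-b}$. By consistency, $q$ cannot have value $1-b$. This proves the first condition of spelling.

Call a position $q$ with value $b$ *lost* if $D_{q,b}(x)$ is false. Let $\lambda_i$ be the fraction of lost positions at depth $i$, so that $\lambda_0=0$. If the bits of the parent falsify $B^{1-b}$ and no variable of $B^{1-b}$ is lost, then $q$ is not lost.

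The first of these two conditions fails for at most a fraction $\eta$ of the positions at depth $i+1$. Each lost position at depth $i$ makes the second one fail for at most $c\Delta$ positions. Since there are $\Delta$ times as many positions at depth $i+1$ as at depth $i$, we get $\lambda_{i+1}\le\eta+c\lambda_i$. Consequently

$$\lambda_t\le\eta(1+c+\cdots+c^{t-1})\le\eta c^t=\frac18,$$

which is the second condition of spelling. □

The circuit $V$ certifies that a leaf string cannot be explained all the way up the tree. It does not say at which node the explanation fails. We now show that the failure can be confined to one node, chosen in advance.

**Lemma 3.2** *There is a nondeterministic circuit $W$ of size $2T+v^{O(1)}$ such that, for every table $G$,*

*(a) $W$ accepts $(G,z)$ for at least one $z\in\{0,1\}^N$;*

*(b) if $W$ accepts $(G,z)$, then no assignment explains $z$ with respect to $G$.*

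**Proof:** Number the inner nodes $u_1,\ldots,u_M$ so that parents precede their children. Consider a sequence of tables $(G_1,\ldots,G_j)$ for the first $j$ nodes, where $0\le j\le M$. An *extension* of this sequence consists of tables $G_{j+1},\ldots,G_M$ and a labeling such that

- the labeling is consistent at $u_{j+1},\ldots,u_M$, and
- $V$ accepts $(D,y)$, where $D$ is the system built from $G_1,\ldots,G_M$ and $y$ is the leaf string.

Every sequence of length $M$ has an extension, because $V$ accepts some $y$ and no consistency is required. The empty sequence has none, by Lemmas 2.2 and 3.1. Fix a longest sequence $(G_1,\ldots,G_{j-1})$ without an extension. Then $1\le j\le M$.

We build these $j-1$ tables into $W$. On input $(G,z)$, the circuit guesses and checks an extension of $(G_1,\ldots,G_{j-1},G)$ in which the children of $u_j$ carry the string $z$. This needs one copy of $V$ and $v^{O(1)}$ further gates. Property (a) holds because every sequence of length $j$ has an extension.

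For (b), suppose that $W$ accepts $(G,z)$ and that $x$ explains $z$. In the extension found by $W$, replace the bits of $u_j$ by $x$. The labeling becomes consistent at $u_j$. It remains consistent at $u_{j+1},\ldots,u_M$, since $u_j$ is not a child of any of them, and the leaf string is unchanged. With $G_j=G$, this is an extension of $(G_1,\ldots,G_{j-1})$, a contradiction. □

For a given table, $W$ might accept just one string. We amplify this using Sauer's lemma [Sau72]. Recall that a family $\mathcal F\subseteq\{0,1\}^J$ *shatters* $I\subseteq J$ if every string of $\{0,1\}^I$ is the restriction of a member of $\mathcal F$. The lemma says that a family shattering no $N$-element set has at most $\sum_{i<N}\binom{|J|}{i}$ members.

**Lemma 3.3** *There is a refuter of size $2T+v^{O(1)}$ for $8LN$ clauses.*

**Proof:** Cut the input formula $\Phi$ into blocks $\Phi_1,\ldots,\Phi_{8N}$. The refuter contains a second formula $\Psi$, with blocks $\Psi_1,\ldots,\Psi_{8N}$, and a string $z\in\{0,1\}^{8N}$. Both will be chosen below. It forms the pairs

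$$B_j^{z_j}=\Phi_j,\qquad B_j^{1-z_j}=\Psi_j,\qquad j\in[8N].$$

For $I\subseteq[8N]$, let $G_I$ be the subsequence of pairs indexed by $I$, and let $z_I$ be the corresponding substring of $z$. The refuter accepts if there is a set $I$ of size $N$ such that $G_I$ is a table and $W$ accepts $(G_I,z_I)$.

Call $\Psi$ *good* if no assignment satisfies more than $\eta N$ of its blocks. If $\Psi$ is good and $x$ satisfies $\Phi$, then $x$ explains $z_I$ with respect to every such table $G_I$. By Lemma 3.2(b), no satisfiable formula is then accepted.

Choose $\Phi$, $\Psi$ and $z$ independently and uniformly at random. A fixed assignment satisfies each block of $\Psi$ independently, with probability $\pi=(1-2^{-k})^L$. By the Chernoff bound, (2), and $\eta N\ge2v$,

$$\Pr[\Psi\text{ is not good}]\le 2^v\left(\frac{8e\pi}{\eta}\right)^{\eta N}\le 2^{v-\eta N}\le2^{-v}.$$

For every value of $z$, the $16N$ blocks $B_j^b$ are independent and uniform. Hence the sequence of pairs is independent of $z$.

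Call a pair *crowded* if one of its variables occurs in more than $c\Delta$ of the $8N$ pairs. A pair has at most $2kL$ variables. For each of them, the expected number of other pairs containing it is at most $8N\cdot2kL/v=16kL\Delta$. By Markov's inequality, a given pair is crowded with probability at most $32k^2L^2/c=1/8$. A second application shows that, with probability at least $3/4$, at least $4N$ pairs are not crowded.

Condition on a sequence of pairs for which this happens, and let $J$ index $4N$ uncrowded pairs. For every $N$-element $I\subseteq J$, the sequence $G_I$ is a table. Let $\mathcal F$ consist of the strings $\zeta\in\{0,1\}^J$ such that $W$ accepts $(G_I,\zeta_I)$ for none of these sets $I$. By Lemma 3.2(a), $\mathcal F$ shatters no $N$-element set. Sauer's lemma and (1) give $|\mathcal F|\le e^{-N/2}2^{4N}$. Since $z_J$ is still uniform, $\Phi$ is accepted with conditional probability at least $1-e^{-N/2}$.

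Altogether, the probability that $\Psi$ is good and $\Phi$ is accepted is at least

$$\frac34-e^{-N/2}-2^{-v}>\frac12.$$

So some good $\Psi$ and some $z$ lead to the acceptance of at least half of the formulas $\Phi$. We build them into the circuit. □

Since $8LN=O(v(s/v)^{1/t})$ and $n=wm=O(s)$, we obtain the following unconditional statement, with $r$, $K$ and $n$ as in (3).

**Theorem 3.4** *For all positive integers $k\ge3$, $t$ and $C$ there are constants $r$, $K$ and $B$ with the following property. For every sufficiently large $v$ and every integer $s$ with $v\le s\le v^C$ there is an $n\le Bs$ such that, if the $K$-sparse $n$-point subsets of $\{0,1\}^{3v}$ have a $(1/r)$-summary scheme of length $s$ and size $T$, then random $k$-CNF formulas with $v$ variables and at least $Bv(s/v)^{1/t}$ clauses have a refuter of size $2T+v^{O(1)}$.* □

As $t$ is arbitrary, summaries of any fixed polynomial length lead to refutations with a nearly linear number of clauses. This gives our main result.

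**Theorem 3.5** *Consider error-free algorithms computing $(1/r)$-summaries of $K$-sparse $n$-point subsets of $\{0,1\}^d$.*

*(a) Under Hardness assumption 1, for every positive integer $C$ there are constants $r,K$ for which no such algorithm achieves length $O(d^Cn^{1-1/C})$ in polynomial time.*

*(b) Under Hardness assumption 2, for every positive integer $C$ and every $\gamma\in(0,1)$ there are constants $r,K$ for which no such algorithm achieves this length in time $2^{d^{1-\gamma}}n^{O(1)}$.*

*(c) Under Hardness assumption 3, there are constants $r,K$ for which no such algorithm achieves length $O(d)$ in polynomial time.*

**Proof:** For (a), take $k$ and $\delta$ from the assumption and choose $t>C^2/\delta$. Apply Theorem 3.4 with $C^2+1$ in place of $C$, and with $s=v^{C^2+1}$. For $d=3v$ and $n\le Bs$, the supposed algorithm produces summaries of length

$$O(v^Cs^{1-1/C})=O(s\,v^{-1/C}),$$

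which is at most $s$ for large $v$. We obtain refuters of polynomial size for $O(v^{1+C^2/t})=o(v^{1+\delta})$ clauses, a contradiction.

For (b), take the $k$ and $\delta$ that the assumption provides for $\gamma/2$, and argue in the same way. The refuters now have size $2^{O(v^{1-\gamma})}$, which is below $2^{v^{1-\gamma/2}}$ for large $v$.

For (c), apply Theorem 3.4 with $t=1$, $C=2$ and $s$ a sufficiently large constant multiple of $v$. We obtain refuters of polynomial size for $O(v)$ clauses. □

**Remark.** Theorem 3.4 also restricts algorithms that are allowed to err. There are fewer than $(d+1)^{KBs}$ relevant inputs. If a net algorithm fails on each with probability at most $(d+1)^{-KBs}$, then one sequence of coin tosses works for all of them, and it can be built into a summary scheme.

Hence, under Hardness assumption 1, for every integer $C\ge2$ there is an $r$ with the following property. Every polynomial-time randomized algorithm that outputs $s=d^C$ points fails to produce a $(1/r)$-net with probability at least $d^{-O(s)}$, on some input, for infinitely many $d$. A uniform sample fails with probability at most $e^{-\Omega(s)}$ [BEHW89]. Its failure probability is thus optimal up to a factor $O(\log d)$ in the exponent.

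## 4 Some applications

Each application below converts the desired object into a summary. We state the consequences of Hardness assumption 1.

**Nets and approximations.** Besides halfspaces, several other shapes cut the face $F_Z$ out of the cube. This is clear for hyperplanes and for axis-parallel boxes. For balls, take the center whose coordinates are $0$ on $Z$ and $1/2$ elsewhere. Its squared distance from $p\in\{0,1\}^d$ is $(d-|Z|)/4+\sum_{i\in Z}p_i$.

Suppose that a string determines the fraction of $X$ in each face, up to an additive error $1/(2r)$. If two sets share this string, their fractions in any face differ by at most $1/r$, so condition (ii) holds. This covers ε-approximations, with or without weights and additional points, and data structures for approximate range counting.

**Theorem 4.1** *Under Hardness assumption 1, for every $C$ there is a constant $r$ such that no error-free polynomial-time algorithm computes either of the following for all $X\subseteq\{0,1\}^d$: a $(1/r)$-net of size $O(d^C)$, or a string of $O(d^C)$ bits that determines the fraction of $X$ in every range up to $1/(2r)$. The ranges may be halfspaces, hyperplanes, balls or axis-parallel boxes.* □

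The same bound holds for samples of linear constraints. Associate with $p$ the constraint $p\cdot x\ge1/2$. The characteristic vector of $Z$ violates exactly the constraints with $p\in F_Z$. So a set of constraints, all of whose feasible points violate at most $n/r$ of the original ones, is a net for faces.

**Discrepancy.** The construction in [CM92] rests on halving a set by means of a two-coloring of small discrepancy. The discrepancy of a coloring is the largest difference between the numbers of points of the two colors in a halfspace. A random coloring achieves $O(\sqrt{dn\log n})$.

**Theorem 4.2** *Under Hardness assumption 1, there is no positive integer $C$ for which an error-free polynomial-time algorithm colors every $n$-point subset of $\{0,1\}^d$ with discrepancy $O(d^Cn^{1-1/C})$.*

**Proof:** Put $X_0=X$, and let $X_{i+1}$ be the smaller color class in the coloring of $X_i$. Then $|X_i|\le n/2^i$. Stop at the first $j$ with $n/2^j\le d^{C^2+1}$. For each face $F$ we have

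$$|X_i\cap F|\le2|X_{i+1}\cap F|+O\big(d^C(n/2^i)^{1-1/C}\big).$$

If $F$ misses $X_j$, these inequalities give

$$|X\cap F|=O\Big(nd^C\sum_{i<j}(2^i/n)^{1/C}\Big)=O(nd^{-1/C}).$$

So for any fixed $r$ and all large $d$, the set $X_j$ is a $(1/r)$-net for faces of size at most $d^{C^2+1}$. This contradicts Theorem 3.5(a). □

**Coresets and sparsifiers.** Let a family of nonnegative cost functions on $X$ be given. An *ε-coreset* is a subset $S\subseteq X$ with weights $\omega_p\ge0$ such that, for every $f$ in the family,

$$\Big|\sum_{p\in S}\omega_pf(p)-\sum_{p\in X}f(p)\Big|\le\varepsilon\sum_{p\in X}f(p).$$

We consider three standard cases. In *means clustering*, the cost of a point is its squared distance to the nearest of a given set of centers. In *hypergraph cut sparsification*, the elements are hyperedges, and the cost indicates whether a given bipartition of the vertices cuts the hyperedge. In *$\ell_1$ row sampling*, the elements are the rows $a$ of a matrix, and the cost is $|a\cdot x|$ for a given vector $x$.

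In all three cases, polynomial-time random sampling yields coresets of size polynomial in $1/\varepsilon$ and in the natural dimension parameters [FL11], [CKN20], [CP15]. Deterministic constructions for clustering are studied in [CSS23].

**Theorem 4.3** *Under Hardness assumption 1, for every $C$ there is a constant $\varepsilon>0$ such that no error-free polynomial-time algorithm computes ε-coresets of size $O(d^C)$ for any of the following: means clustering in $R^d$ with at most $d$ centers, cuts of hypergraphs on $d$ vertices, or $\ell_1$ row sampling for matrices with $d$ columns.*

**Proof:** Take $r,K$ from Theorem 3.5(a), and let $X$ be $K$-sparse. Write $|p|$ for the number of ones in $p$. In each case we express the indicator of $F_Z$ on $X$ as a combination $\sum_i\alpha_if_i$ of cost functions, with $\sum_i|\alpha_i|f_i(p)\le2K+1$ for all $p\in X$.

For clustering, let $f_Z$ be the cost for the unit vectors $e_i$, $i\in Z$, as centers. Then $f_Z(p)=|p|+1$ on $F_Z$ and $f_Z(p)=|p|-1$ elsewhere. Since $p\neq0$, the indicator is $(f_Z-f_{[d]})/2$.

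For cuts, replace $p$ by the hyperedge $\{0\}\cup\{i;\ p_i=1\}$ on the vertex set $\{0,\ldots,d\}$. Let $f_Z$ indicate that it is cut by $Z$. This happens exactly when $p\notin F_Z$, so the indicator is $f_{[d]}-f_Z$.

For row sampling, replace $p$ by the row $(p,1)$ and put $u=\sum_{i\in Z}p_i$. The indicator is $\frac12|u-1|+\frac12|u+1|-|u|$.

If a coreset misses $F_Z$, then its weighted sum of the indicator is zero. Therefore

$$|X\cap F_Z|\le\varepsilon\sum_{p\in X}\sum_i|\alpha_i|f_i(p)\le\varepsilon(2K+1)n.$$

For $\varepsilon=1/((2K+1)r)$, the coreset is thus a $(1/r)$-net for faces, of size $O((d+1)^C)$. This contradicts Theorem 3.5(a). □

Two questions remain. In our theorems $r$ grows with the exponent $C$, and we do not know whether Hardness assumption 1 already excludes $(1/2)$-nets of polynomial size. Also, our point sets have size polynomial in $d$. They do not decide whether, for fixed $d$ and large $r$, the exponent of $r$ in the running time of [CM92] must grow with the dimension.
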